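\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private and Communication-Efficient Edge Learning Revisited:\\
A Short Energy Proof for SDM-DSGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning at the network edge calls for algorithms whose messages are both short and private.
The SDM-DSGD method of Zhang, Fang, Liu and Zhu combines random sparsification with Gaussian masking for this purpose. Their main theorem asserts an $\tilde O(1/\sqrt{nT})$ non-convex convergence rate on $n$ nodes, together with differential privacy for $T=\Theta(m^4)$ iterations, where $m$ is the local sample size.
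We revisit this theorem and obtain three results:
i) We prove the convergence half, with explicit constants and under weaker conditions, in less than a page. One telescoping inequality bounds both the consensus error and the sparsification noise.
ii) We show that the privacy half is false as stated, so the theorem as a whole admits no proof.
iii) We prove a corrected training-privacy trade-off, whose error scales as $1/m$ instead of $1/m^2$.
\end{abstract}

\noindent\textbf{Keywords:} decentralized learning, sparsification, differential privacy, energy method.

\section{Introduction}\label{sec:intro}

Training a model across edge devices keeps the raw data local, but the messages that the devices exchange consume bandwidth and can reveal that data.
Zhang, Fang, Liu and Zhu~\cite{ZFLZ} addressed both problems with SDM-DSGD. In this decentralized stochastic gradient method, every node adds Gaussian noise to its gradient and transmits each coordinate of its update with probability $p$.
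Their main theorem~\cite[Theorem~4]{ZFLZ} has two halves.\footnote{Statement numbers refer to the January 2020 arXiv version of~\cite{ZFLZ}. ``Lemma~1'' always means its Lemma~1 (Convergence).}
The first says that the squared gradient norm decays as $\tilde O(1/\sqrt{nT})$. The second says that noise of constant variance keeps $T=\Theta(m^4)$ iterations private.

The difficulty in the convergence half is a feedback loop. Disagreement between nodes enlarges the updates, larger updates create more sparsification noise, and this noise creates more disagreement.
The analysis in~\cite{ZFLZ} handles the loop in three stages. It proves descent of a penalized objective, expands the disagreement in powers of the mixing matrix, and inserts both estimates into a descent inequality for the average iterate.
We show that the loop closes in one line if disagreement is measured by the quadratic form of the network Laplacian. Our results are as follows:

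\begin{itemize}
\item We give a short, self-contained proof of the convergence half (Theorem~\ref{thm:conv} and Corollary~\ref{cor:rate}, proved in Appendices~\ref{app:conv} and~\ref{app:rate}). It needs no penalized objective, no matrix powers and no contraction estimate. It keeps the step sizes of~\cite{ZFLZ} and lowers the number of iterations needed for linear speedup from order $n^5$ to order $n^3$, up to logarithms.

\item We disprove the privacy half by a one-dimensional example (Proposition~\ref{prop:false}). With noise of constant variance, privacy fails once $pT$ is a large multiple of $m^2$.

\item We prove a valid privacy guarantee for every batch size (Theorem~\ref{thm:priv}) and the resulting trade-off (Theorem~\ref{thm:trade}).

\item For completeness, we also recover the finer intermediate bound~\cite[Lemma~1]{ZFLZ} over its whole step-size range, after a necessary correction to a power of the smoothness constant (Proposition~\ref{prop:fine}). None of the other results uses it.
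\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:primer} collects background. Section~\ref{sec:main} presents the algorithm and our results, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

Tang \emph{et al.}~\cite{Tang} analyzed the undamped form of the recursion studied here, under a condition that ties the compression noise to the spectral gap.
Zhang \emph{et al.}~\cite{ZLZB} relaxed that condition for exact gradients, by viewing the method as stochastic descent on the penalized objective of~\cite{YLY}. Their three-stage argument is the one extended in~\cite{ZFLZ}, and these two papers are the closest to ours. We know of no simpler proof for SDM-DSGD in the later literature.
Koloskova \emph{et al.}~\cite{KLSJ} obtained linear speedup under arbitrary compression for a different method, CHOCO-SGD. It keeps private and public copies of the model and uses a consensus step tuned to the spectral gap.

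Our proof has two steps. The second is the standard descent argument of~\cite{GL,Lian}. The first uses only the quadratic part of the penalized objective and completes a square, as in the energy bound of Hassibi, Sayed and Kailath~\cite{HSK} for the LMS filter. Our contribution is the observation that this estimate alone controls the feedback loop of SDM-DSGD.

On the privacy side, bounds of the order given in Theorem~\ref{thm:priv} are well known for subsampled Gaussian noise~\cite{Abadi,WBK,Birrell}, and conditioning on the transmitted coordinates is the idea of~\cite{ZFLZ}. We include a direct proof so that the constants can be checked. It uses the usual coupling of minibatches and differentiates a R\'enyi divergence along a diffusion, a device also used in~\cite{CYS}.
For fixed $p$, our corrected trade-off has the order that Zhu \emph{et al.}~\cite{CSGP} obtained for another compressed decentralized method.

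\section{Differential Privacy and Sparsification: Background}\label{sec:primer}

\textbf{1) Differential Privacy:}
Two datasets are adjacent if one arises from the other by replacing a single sample.

\begin{defn}[\cite{DR}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$\Pr(\mathcal M(\D)\in E)\le e^\epsilon\Pr(\mathcal M(\D')\in E)+\delta$
for all adjacent $\D,\D'$ and all events $E$.
\end{defn}

For $\alpha>1$, the R\'enyi divergence is $D_\alpha(P\|P')=\frac1{\alpha-1}\log\int P^\alpha (P')^{1-\alpha}$. The integral is jointly convex in $(P,P')$. We use two facts from~\cite[Propositions~1 and~3]{Mironov}:
\begin{itemize}
\item[(P1)] If, for every history, the conditional laws of the $t$-th release under $\D$ and $\D'$ have divergence at most $\epsilon_t$, then the joint laws have divergence at most $\sum_t\epsilon_t$.
\item[(P2)] A mechanism whose divergence is at most $\epsilon'$ on all adjacent pairs is $\big(\epsilon'+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP for every $\delta\in(0,1)$.
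\end{itemize}

\noindent\textbf{2) Sparsification:}
For $p\in(0,1]$, the sparsifier $S$ of~\cite{Wangni} keeps each coordinate independently with probability $p$, multiplies it by $1/p$, and sets the others to zero. We call the random set of kept coordinates the \emph{mask}. For every fixed vector $v$,
\begin{equation}\label{eq:S}
\E S(v)=v,\qquad \E\|S(v)\|^2=\|v\|^2/p.
\end{equation}

\section{An Energy Approach to SDM-DSGD}\label{sec:main}

\subsection{Problem Formulation}

Each of $n\ge2$ nodes holds a dataset $\D_i$ of $m$ samples. The goal is to minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{z\in\D_i}f(x;z),\qquad x\in\R^d.
\]
The network is described by a symmetric doubly stochastic matrix $W$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Put
\[
A=(I-W)\otimes I_d,\quad \rho=1-\lambda_2,\quad a=1-\lambda_n,\quad \beta=\max\{|\lambda_2|,|\lambda_n|\},
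\]
so that $0<1-\beta\le\rho\le a<2$. For $x=(x_1,\dots,x_n)\in\R^{nd}$, let $\bx=\frac1n\sum_ix_i$ be the average and let $e=(x_i-\bx)_{i\le n}$ be the consensus error. The $n$ blocks of $Ax$ sum to zero, and
\begin{equation}\label{eq:A}
0\preceq A\preceq aI,\qquad \|Ax\|\ge\rho\|e\|.
\end{equation}

\subsection{The SDM-DSGD Algorithm}

The parameters are step sizes $\theta,\gamma>0$, a noise level $\sigma$ and a batch size $b=\tau m$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} SDM-DSGD~\cite{ZFLZ}.
\smallskip\hrule\smallskip
\noindent Start from $x_{i,0}=0$. In iteration $t=0,\dots,T-1$, each node $i$ does the following with fresh, independent randomness:
\begin{enumerate}
\item Draw $b$ samples uniformly without replacement from $\D_i$. Let $h_{i,t}$ be their average gradient at $x_{i,t}$ plus a noise $\eta_{i,t}\sim N(0,\sigma^2I_d)$.
\item Form $u_{i,t}=x_{i,t}-\sum_jW_{ij}x_{j,t}+\gamma h_{i,t}$.
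\item Send $-\theta S(u_{i,t})$ to the neighbors, and add it to $x_{i,t}$ to obtain $x_{i,t+1}$.
\end{enumerate}
\hrule\medskip

In stacked form the algorithm reads
\begin{equation}\label{eq:alg}
x_{t+1}=x_t-\theta S(u_t),\qquad u_t=Ax_t+\gamma h_t.
\end{equation}
The idea of our proof can be seen from this form. In expectation, one step changes the energy $x_t^\top Ax_t$ by a linear term $-2\theta\ip{Ax_t}{u_t}$ and a quadratic term. When $\theta a\le p$, the quadratic term is at most $\theta\|u_t\|^2$, sparsification noise included. Moreover,
\begin{equation}\label{eq:square}
\|u_t\|^2-2\ip{Ax_t}{u_t}=\gamma^2\|h_t\|^2-\|Ax_t\|^2.
\end{equation}
The energy starts at zero and is never negative. Hence $Ax_t$ is, in mean square over time, no larger than $\gamma h_t$. This bounds $e_t$ and $u_t$ at once.

\subsection{Main Theoretical Results}

We work under the assumptions of~\cite{ZFLZ}.

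\begin{assum}\label{as}
(1) $f$ attains its minimum $f^*$.
(2) Each $\nabla f(\cdot;z)$ is $L$-Lipschitz.
(3) For $z$ uniform in $\D_i$, the variance of $\nabla f(x;z)$ is at most $\tilde\sigma^2$.
(4) Every coordinate of $\nabla f(x;z)$ has absolute value at most $G/\sqrt d$.
\end{assum}

Throughout, we write
\[
C_1=f(0)-f^*,\qquad H^2=G^2+d\sigma^2,\qquad R_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2.
\]
As in the proofs of~\cite{ZFLZ}, convergence is understood in expectation. A bound on $R_T$ also bounds $\min_{t<T}\E\|\nabla f(\bx_t)\|^2$. The main theorem of~\cite{ZFLZ} takes
\begin{gather}
\theta=\min\Big\{\frac{p}{a+\gamma L},\frac p2\Big\},\label{eq:theta}\\
\gamma=c\sqrt{\frac{n\log T}{T}},\qquad
\sigma^2=\frac{8TG^2(2\log(1/\delta)+\epsilon)}{m^4\epsilon^2},\qquad
T=\frac{m^4\epsilon^2}{20G^2\log(1/\delta)},\label{eq:orig}
\end{gather}
where $c>0$ is a constant. It asserts that the algorithm is $(\epsilon,\delta)$-DP and has error
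\begin{equation}\label{eq:origrate}
\tilde O\Big(\frac{\sqrt{20G^2\log(1/\delta)}}{\sqrt n\,m^2\epsilon}\Big).
\end{equation}
Note that \eqref{eq:orig} gives $\sigma^2=0.8+0.4\,\epsilon/\log(1/\delta)$, which does not depend on $m$ or $T$.

\medskip\noindent\textbf{1) Privacy Analysis:}
As in~\cite{ZFLZ}, the released information is the transcript of transmitted messages. We first limit what can be true.

\begin{prop}[Privacy Obstruction]\label{prop:false}
Let $d=1$, $\sigma>0$ and $\delta<1$. There is a loss, depending only on $G$ and satisfying Assumption~\ref{as}, such that for every $W,\theta,\gamma,\tau$ the transcript can be $(\epsilon,\delta)$-DP only if
\[
pT\le\frac{4(1+e^\epsilon)}{1-\delta}\Big(1+\frac{16\sigma^2}{G^2}\Big)m^2.
\]
\end{prop}

\begin{rem}
Under \eqref{eq:orig} the left side is of order $pm^4$ and the right side of order $m^2$. So the privacy half of~\cite[Theorem~4]{ZFLZ} fails for large $m$, for every $p\ge1/\log T$. Theorem~1 and Corollary~2 of~\cite{ZFLZ} imply that claim when $\tau=1/m$, so they fail as well.
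The cause is that subsampling is counted twice. The amplification factor $\tau^2$ is applied to the sensitivity $2G/m$ of the full local gradient, whereas the minibatch gradient has sensitivity $2G/(\tau m)$. The factors of $\tau$ should cancel, as they do in the next theorem.
\end{rem}

\begin{thm}[Privacy Guarantee]\label{thm:priv}
Let Assumption~\ref{as} hold. Let $\epsilon>0$, $\delta\in(0,1)$, $\alpha=1+2\log(1/\delta)/\epsilon$ and $\sigma^2\ge32\alpha G^2/b^2$. Let $k_t$ be the largest number of coordinates sent by a node in iteration $t$. Conditionally on the masks, the transcript is
\[
\Big(\frac{16\alpha G^2}{dm^2\sigma^2}\sum_{t<T}k_t+\frac\epsilon2,\ \delta\Big)\text{-DP}.
\]
\end{thm}

\noindent\textbf{2) Convergence Analysis:}
The following theorem is our main result.

\begin{thm}[Convergence]\label{thm:conv}
Under Assumption~\ref{as}, if $\theta(a+\gamma L)\le p$, then for every $T\ge1$,
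\begin{equation}\label{eq:conv}
R_T\le\frac{2C_1}{\theta\gamma T}+\frac{L^2\gamma^2H^2}{\rho^2}+\frac{4L\theta\gamma H^2}{np}.
\end{equation}
\end{thm}

\begin{rem}
The three terms come from initialization, disagreement and noise. The proof uses the sparsifier only through~\eqref{eq:S}, so it covers any unbiased compressor with $\E\|S(v)\|^2\le\|v\|^2/p$ that is applied independently at the nodes. It does not use Assumption~\ref{as}(3).
\end{rem}

\begin{cor}\label{cor:rate}
Under Assumption~\ref{as}, take $\theta$ as in \eqref{eq:theta}, $\gamma=c\sqrt{n\log T/T}$, $T\ge3$ and $p\ge1/\log T$. With $r=\sqrt{\log T/(nT)}$,
\begin{equation}\label{eq:rate}
R_T\le\Big(\frac{4C_1}c+2cLH^2\Big)r+\big(4LC_1+c^2L^2H^2\big)\frac{n^2r^2}{\rho^2}.
\end{equation}
Consequently, treating $c,C_1,L,H$ as constants:
\begin{itemize}
\item[(i)] If $T/\log T\ge n^3/\rho^4$, then $R_T=O(r)$.
\item[(ii)] If $T>T_0:=n^5/(1-\beta)^4$, then $R_T=O\big((1+\sqrt{\log T_0}/n)\,r\big)$.
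\item[(iii)] In either case, the parameters \eqref{eq:orig} give the rate \eqref{eq:origrate}.
\end{itemize}
\end{cor}

\begin{rem}\label{rem:threshold}
Part (iii) is the convergence half of~\cite[Theorem~4]{ZFLZ}. The underlying rate~\cite[Corollary~3]{ZFLZ} is stated for $T>T_0$ and proved there for $T/\log^4T>T_0$. Part (i) needs less than the latter condition, and part (ii) covers the former.
The extra factor in (ii) does not depend on $T$, and it is bounded by an absolute constant when $1-\beta\ge e^{-n^2}$. Appendix~\ref{app:example} shows that it cannot be removed uniformly in $W$.
\end{rem}

Combining the two analyses gives the corrected form of the main theorem of~\cite{ZFLZ}.

\begin{thm}[Training-Privacy Trade-off]\label{thm:trade}
Let Assumption~\ref{as} hold, let $\epsilon>0$ and $\delta\in(0,1)$, and let $\Delta>0$ be a data-independent upper bound on $C_1$. Take any $p$, any batch size, any $T\ge m^2\epsilon$, $\theta$ as in \eqref{eq:theta}, and
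\[
\sigma^2=\frac{32TG^2(2\log(1/\delta)+\epsilon)}{m^2\epsilon^2},\qquad
\gamma=\sqrt{\frac{n\Delta}{pLH^2T}}.
\]
Then the transcript is $(\epsilon,\delta)$-DP, and
\[
R_T\le\frac{35G}{m\epsilon}\sqrt{\frac{L\Delta d\,(2\log(1/\delta)+\epsilon)}{np}}+\frac{L\Delta}{pT}\Big(2+\frac n{\rho^2}\Big).
\]
\end{thm}

\noindent\textbf{3) A Finer Bound:}
The intermediate estimate~\cite[Lemma~1]{ZFLZ} allows $\theta$ to be up to twice as large as in Theorem~\ref{thm:conv}, and it separates the sampling variance from $G^2$. The rate needs neither feature, but both can be recovered.

\begin{prop}\label{prop:fine}
Under Assumption~\ref{as}, let $\theta\le1$ and $\mu:=2-\theta(a+\gamma L)/p>0$. Put $\omega=1/p-1$, $C_2=n\tilde\sigma^2/b+nd\sigma^2$ and $C_3=(nG)^2+(nd\sigma)^2$. Then
\begin{align*}
\min_{t<T}\E\|\nabla f(\bx_t)\|^2\le{}&\frac{2C_1}{\theta\gamma T}+\frac{2L^2C_3\gamma^2}{n(1-\beta)^2}+\frac{L\theta\gamma C_2}{n^2}\\
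&+\frac{2\omega}{\mu}\Big(\frac{2\gamma L^2}{n(1-\beta)}+\frac L{n^2}\Big)\Big(\frac{nC_1}T+\theta\gamma C_2\Big).
\end{align*}
\end{prop}

\begin{rem}
The right side is the bound of~\cite[Lemma~1]{ZFLZ}, regrouped, with $L^2$ in place of $L$ in the terms that contain $1-\beta$. For $L\le1$ it implies the original bound. For large $L$ the original bound is false (Appendix~\ref{app:example}).
\end{rem}

\section{Conclusion}\label{sec:concl}

We showed that the convergence of SDM-DSGD follows from one energy inequality and the usual descent step. We also showed that the privacy claim attached to this rate in~\cite{ZFLZ} is false, and we replaced it by a valid one. For fixed $p$, the corrected trade-off has error $O\big(\sqrt{d\log(1/\delta)}/(\sqrt n\,m\epsilon)\big)$ when $\epsilon\le\log(1/\delta)$ and $T$ is large.

\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Proposition~\ref{prop:false}}

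\begin{proof}
Take $f(x;z)=\frac G2\sqrt{1+x^2}+zx$ with $z\in\{0,G/4\}$. Assumption~\ref{as} holds for every dataset, with $L=G/2$ and $\tilde\sigma=G$. Let all samples of $\D$ be $0$, and let $\D'$ have a single sample $G/4$, at node~1.

Let $\chi_t\in\{0,1\}$ be the mask of node~1 and let $\bar z_t$ be the mean of its minibatch. Earlier messages determine $x_t$, and almost surely $\chi_t=1$ exactly when the current message is nonzero. By subtracting the known terms from $u_{1,t}$, an observer therefore obtains
\[
Y_t=\chi_t(\bar z_t+\eta_{1,t}).
\]
These variables are i.i.d., with $\E Y_t^2\le p(G^2/16+\sigma^2)$. Their mean is $0$ under $\D$ and $pG/(4m)$ under $\D'$. By Chebyshev's inequality, the event $\{\frac1T\sum_tY_t>pG/(8m)\}$ has probability at most $\xi$ under $\D$ and at least $1-\xi$ under $\D'$, where
\[
\xi=\frac{p(G^2/16+\sigma^2)/T}{(pG/(8m))^2}=\frac{4m^2(1+16\sigma^2/G^2)}{pT}.
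\]
Privacy requires $1-\xi\le e^\epsilon\xi+\delta$, which is the stated inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priv}}

\begin{lem}\label{lem:mix}
Let $\alpha>1$, $q\in(0,1]$ and $\|v\|,\|v'\|\le\kappa$. Let $P=(1-q)N(0,I)+qN(v,I)$, and define $P'$ likewise from $v'$. Then $D_\alpha(P\|P')\le2\alpha q^2\kappa^2e^{4\alpha\kappa^2}$.
\end{lem}

\begin{proof}
For a standard Brownian motion $(B_s)_{s\le1}$, put
\[
X_s=\ip v{B_s}-s\|v\|^2/2,\qquad \Lambda_s=1-q+qe^{X_s},\qquad \pi_s=qe^{X_s}/\Lambda_s,
\]
and define $X_s',\Lambda_s',\pi_s'$ from $v'$. Let $Z_s=\Lambda_s^\alpha(\Lambda_s')^{1-\alpha}$ and $M(s)=\E Z_s$. Then $M(0)=1$ and $\log M(1)=(\alpha-1)D_\alpha(P\|P')$.

We have $d\Lambda_s=\Lambda_s\pi_s\ip v{dB_s}$ and $e^{qX_s}\le\Lambda_s\le1+e^{X_s}$, so $Z_s$ grows at most exponentially in $B_s$. It\^o's formula gives
\[
\frac{dM}{ds}=\frac{\alpha(\alpha-1)}2\,\E\big[Z_s\|\pi_sv-\pi_s'v'\|^2\big]
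\le\alpha(\alpha-1)\kappa^2\,\E\big[Z_s(\pi_s^2+\pi_s'^2)\big].
\]
The lower bound on $\Lambda_s$ gives $\pi_s^2\le q^2e^{\zeta X_s}$ with $\zeta=2(1-q)\in[0,2]$. Weighting a Gaussian expectation by $e^{\zeta X_s}$ shifts $B_s$ by $\zeta sv$ and contributes a factor $e^{\zeta(\zeta-1)s\|v\|^2/2}\le e^{\kappa^2}$. The shift moves each of $X_s,X_s'$, and hence each of $\log\Lambda_s,\log\Lambda_s'$, by at most $2\kappa^2$. Therefore
\[
\E[Z_s\pi_s^2]\le q^2e^{\kappa^2+2\kappa^2(2\alpha-1)}M(s)\le q^2e^{4\alpha\kappa^2}M(s),
\]
and the same holds for $\pi_s'$. Thus $\frac d{ds}\log M\le2\alpha(\alpha-1)q^2\kappa^2e^{4\alpha\kappa^2}$. Integrate over $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix the masks and the history, and let the datasets differ in one sample at node $i$. The other nodes' messages are conditionally independent of node $i$'s and have the same law under both datasets. The message of node $i$ is a fixed function of at most $k_t$ coordinates of $h_{i,t}$.

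Suppose $b<m$. Generate the minibatch by choosing a uniform $b$-subset $J$ of the $m-1$ common samples and a uniform $j\in J$, and then replacing $j$ by the differing sample with probability $q=b/m$. Given $(J,j)$, translate the released coordinates and divide them by $\sigma$. Their two laws then have the form in Lemma~\ref{lem:mix}, with
\[
\kappa^2=\frac{4G^2k_t}{db^2\sigma^2}\le\frac1{8\alpha}
\]
by Assumption~\ref{as}(4). If $b=m$, the same holds with $q=1$ and $v'=0$. By joint convexity and $e^{1/2}\le2$, iteration $t$ has divergence at most $4\alpha q^2\kappa^2=16\alpha G^2k_t/(dm^2\sigma^2)$. Now apply (P1) and (P2), noting that $\log(1/\delta)/(\alpha-1)=\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\begin{proof}
Let $\E_t$ denote expectation given the past up to $x_t$. All iterates have finite second moments, by induction. The hypothesis gives $\theta a\le p$ and $\theta\gamma L\le1$, and Assumption~\ref{as}(4) gives $\E\|h_t\|^2\le nH^2$.

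\smallskip\noindent\emph{Step 1: Energy.}
Expand \eqref{eq:alg}, and use \eqref{eq:S}, $A\preceq aI$, $\theta a\le p$ and \eqref{eq:square}:
\[
\E\big[x_{t+1}^\top Ax_{t+1}-x_t^\top Ax_t\big]
\le\E\Big[-2\theta\ip{Ax_t}{u_t}+\frac{\theta^2a}p\|u_t\|^2\Big]
\le\theta\,\E\big[\gamma^2\|h_t\|^2-\|Ax_t\|^2\big].
\]
Sum over $t<T$. Since $x_0=0$ and $A\succeq0$, we get $\frac1T\sum_t\E\|Ax_t\|^2\le n\gamma^2H^2$. By \eqref{eq:A} and $\|u_t\|^2\le2\|Ax_t\|^2+2\gamma^2\|h_t\|^2$,
\begin{equation}\label{eq:energy}
\Omega:=\frac1T\sum_{t<T}\E\|e_t\|^2\le\frac{n\gamma^2H^2}{\rho^2},\qquad
U:=\frac1T\sum_{t<T}\E\|u_t\|^2\le4n\gamma^2H^2.
\end{equation}

\noindent\emph{Step 2: Descent.}
We have $\bx_{t+1}=\bx_t-\theta\gamma w_t$ with $w_t=\frac1{n\gamma}\sum_iS(u_{i,t})$. The blocks of $Ax_t$ sum to zero, so
\[
g_t:=\E_tw_t=\frac1n\sum_i\nabla f_i(x_{i,t}),\qquad\text{and hence}\qquad
\|g_t-\nabla f(\bx_t)\|^2\le\frac{L^2}n\|e_t\|^2.
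\]
The nodes are conditionally independent, so their variances add. By \eqref{eq:S},
\begin{equation}\label{eq:var}
\nu_t:=\E_t\|w_t-g_t\|^2\le\frac{\E_t\|u_t\|^2}{n^2\gamma^2p}.
\end{equation}
Smoothness and $\theta\gamma L\le1$ give
\begin{align*}
\E_tf(\bx_{t+1})-f(\bx_t)
&\le\frac{\theta\gamma}2\Big(-2\ip{\nabla f(\bx_t)}{g_t}+\|g_t\|^2+L\theta\gamma\,\nu_t\Big)\\
&=\frac{\theta\gamma}2\Big(\|g_t-\nabla f(\bx_t)\|^2-\|\nabla f(\bx_t)\|^2+L\theta\gamma\,\nu_t\Big).
\end{align*}
Take expectations, sum over $t<T$, and use $f\ge f^*$:
\begin{equation}\label{eq:descent}
R_T\le\frac{2C_1}{\theta\gamma T}+\frac{L^2}n\,\Omega+\frac{L\theta\gamma}T\sum_{t<T}\E\nu_t.
\end{equation}
Substituting \eqref{eq:var} and \eqref{eq:energy} gives \eqref{eq:conv}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

\begin{proof}
The choice \eqref{eq:theta} satisfies the hypothesis of Theorem~\ref{thm:conv}, and it has $\theta\le p/2$ and $1/\theta\le(2+\gamma L)/p$. Hence
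\begin{equation}\label{eq:tuned}
R_T\le\frac{4C_1}{p\gamma T}+\frac{2L\gamma H^2}n+\frac{2LC_1}{pT}+\frac{L^2\gamma^2H^2}{\rho^2}.
\end{equation}
Now substitute $\gamma=cnr$ and $1/(pT)\le nr^2$, and use $n\le2n^2/\rho^2$. This gives \eqref{eq:rate}.

The ratio of $n^2r^2/\rho^2$ to $r$ is $\big(n^3\log T/(\rho^4T)\big)^{1/2}$. It is at most $1$ in case (i). It is at most $\sqrt{\log T_0}/n$ in case (ii), because $\log T/T$ decreases for $T\ge3$ and $\rho\ge1-\beta$. For (iii), under \eqref{eq:orig} $H$ does not depend on $T$, and $1/\sqrt{nT}$ is the expression inside \eqref{eq:origrate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}

\begin{proof}
With $\alpha$ as in Theorem~\ref{thm:priv}, we have $\sigma^2=32\alpha TG^2/(m^2\epsilon)\ge32\alpha G^2$. Since $k_t\le d$, that theorem gives $(\epsilon,\delta)$-DP for every value of the masks. The masks do not depend on the data, so averaging over them preserves this guarantee. Substituting $\gamma$ into \eqref{eq:tuned} gives
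\[
R_T\le6\sqrt{\frac{L\Delta H^2}{npT}}+\frac{L\Delta}{pT}\Big(2+\frac n{\rho^2}\Big).
\]
Finally, $T\ge m^2\epsilon$ implies $H^2/T\le33d\alpha G^2/(m^2\epsilon)$, and $6\sqrt{33}<35$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fine}}

\begin{proof}
This proof follows the three-stage plan of~\cite{ZLZB,ZFLZ}, with one-step recursions in place of matrix powers. Write $\rho_0=1-\beta$. If $\gamma L>\rho_0$, the second term of the bound exceeds $G^2\ge\|\nabla f\|^2$. If $\theta\gamma LT<1$, the first term is at least $2LC_1\ge\|\nabla f(0)\|^2$. So we may assume
\[
\gamma L\le\rho_0,\qquad 1/(\theta T)\le\gamma L.
\]
Then $\theta\gamma L\le1$, which is all that \eqref{eq:descent} requires. The conditional variance of $h_t$ is at most $C_2$, so the law of total variance refines \eqref{eq:var} to $\nu_t\le C_2/n^2+\omega\,\E_t\|u_t\|^2/(n\gamma)^2$.

Next, $\|(I-\theta A)e_t\|\le(1-\theta\rho_0)\|e_t\|$ because $\theta\le1$. By \eqref{eq:S} and convexity of the square,
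\[
\E\|e_{t+1}\|^2\le(1-\theta\rho_0)\E\|e_t\|^2+\theta n\gamma^2H^2/\rho_0+\omega\theta^2\E\|u_t\|^2.
\]
Summing gives $\Omega\le n\gamma^2H^2/\rho_0^2+\omega\theta U/\rho_0$. Thus \eqref{eq:descent} becomes
\begin{equation}\label{eq:fine}
R_T\le\frac{2C_1}{\theta\gamma T}+\frac{L^2\gamma^2H^2}{\rho_0^2}+\frac{L\theta\gamma C_2}{n^2}+K\,\frac{\omega\theta U}\gamma,
\qquad K=\frac{\gamma L^2}{n\rho_0}+\frac L{n^2}\le\frac{(n+1)L}{n^2}.
\end{equation}

To bound $U$, let $V(x)=\frac12x^\top Ax+\gamma\sum_if_i(x_i)$. Then $\E_tu_t=\nabla V(x_t)$ and $\|\nabla V(x_t)\|^2\ge\E_t\|u_t\|^2-\gamma^2C_2$. Since $I-W\preceq a(I-\frac1n\mathbf 1\mathbf 1^\top)$, the diagonal entries of $A$ are at most $a(1-1/n)$. So for fixed $u$,
\[
\E\big[S(u)^\top AS(u)\big]=u^\top Au+\omega\sum_kA_{kk}u_k^2\le a\Big(\frac1p-\frac\omega n\Big)\|u\|^2.
\]
Together with the smoothness of the $f_i$, this yields
\[
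\E\big[V(x_{t+1})-V(x_t)\big]\le\theta\gamma^2C_2-\frac\theta2\Big(\mu+\frac{\theta a\omega}n\Big)\E\|u_t\|^2.
\]
The $f_i$ are $G$-Lipschitz, so
\[
V(x)\ge\frac\rho2\|e\|^2-\gamma G\sqrt n\,\|e\|+\gamma nf^*\ge\gamma nf^*-\frac{n\gamma^2G^2}{2\rho}.
\]
(The argument in~\cite{ZFLZ} omits the last term, which is needed when the $x_i$ differ.) Summing over $t<T$,
\[
\Big(\mu+\frac{\theta a\omega}n\Big)\frac{\theta U}\gamma\le2\Big(\frac{nC_1}T+\theta\gamma C_2\Big)+\frac{n\gamma G^2}{\rho T}.
\]
The ratio $\omega/(\mu+\theta a\omega/n)$ is at most $\omega/\mu$ and also at most $n/(\theta a)$. Using $1/(\theta T)\le\gamma L$ and $a\ge\rho\ge\rho_0$, we obtain
\[
\frac{\omega\theta U}\gamma\le\frac{2\omega}\mu\Big(\frac{nC_1}T+\theta\gamma C_2\Big)+\frac{n^2\gamma^2LG^2}{\rho_0^2}.
\]
Insert this into \eqref{eq:fine}. The terms with denominator $\rho_0^2$ total at most $(n+2)L^2\gamma^2H^2/\rho_0^2$, and $(n+2)H^2\le2C_3/n$.
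\end{proof}

\subsection{Sharpness of the Disagreement Term}\label{app:example}

Take $n=2$, $d=m=p=1$, $\sigma=\tilde\sigma=0$ and $W_{12}=\rho/2$ with $0<\rho<1$, so that $1-\beta=\rho$. Let $\phi'(y)=\max\{-1,\min\{y,1\}\}$, and put
\[
f_1(x)=L\phi(x+1)+Lx,\qquad f_2(x)=-Lx.
\]
Then $G=2L$ and $C_1=L/4$. If $\theta\le1$ and $\gamma L\le\rho/2$, the update map \eqref{eq:alg} is nondecreasing in each coordinate. It fixes the point $(-1,\,-1+2\gamma L/\rho)$, which lies coordinatewise below $x_0=(0,0)$. All iterates therefore stay above this point. Hence $\bx_t+1\ge\gamma L/\rho$, and
\[
|f'(\bx_t)|^2\ge\frac{L^2\gamma^2G^2}{16\rho^2}\qquad\text{for every }t.
\]
So the second term of \eqref{eq:conv} is sharp up to a constant.

In this example the bound of~\cite[Lemma~1]{ZFLZ} tends to $4L\gamma^2G^2/\rho^2$ as $T\to\infty$, and so it fails for $L>64$. Finally, take $L=1$, $\gamma$ as in Corollary~\ref{cor:rate} and $T=\lfloor T_0\rfloor+1$, and let $\rho\to0$. The lower bound is then of order $r\sqrt{\log T_0}$, as claimed in Remark~\ref{rem:threshold}.

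\end{document}
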